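\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\ex}{\mathrm{ex}}

\title{Posterior Contraction under Gap Shrinkage:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gap-shrinkage priors replace an exact projection by a penalty on its duality gap. The main theorem of Duan, Cho and Yin states that this relaxation preserves the posterior contraction rate of the exact projected prior. In this article, we show that the statement is false as printed, and give a short proof of the corrected theorem. The correction consists of two conditions that the original argument uses without assuming them. We show by counterexample that neither can be dropped. The key idea of the proof is that the likelihood condition of the theorem, once integrated over the data, becomes an error bound for a test. Bayes' rule and a change of measure then control the relaxation error, with no lower bound on the marginal likelihood and no appeal to general contraction theory. The same proof determines what survives under the printed conditions, and gives a rate for every strength of shrinkage. One of the counterexamples attains this rate up to a logarithmic factor.
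\end{abstract}

\noindent\textit{Keywords:} Change of measure; Contraction rate; Duality gap; Projected prior; Proximal mapping.

\section{Introduction}
Structural information about a parameter, such as monotonicity or sparsity, can be built into a prior by projecting a continuous random variable \citep{lin2014,xu2023}. When the projection is expensive, it is attractive to enforce the structure only approximately, as in constraint relaxation \citep{duan2020}. \citet{dcy2026} combined these ideas in the gap-shrinkage prior, which favors parameters with a small duality gap in the projection problem. Their main theoretical result, Theorem 4.4, asserts that the relaxed posterior contracts as fast as the exactly projected one.

Their proof, the only one we know of, passes through two intermediate theorems. Theorem 4.2 controls the gap by estimating the two parts of Bayes' formula separately. The denominator is bounded using a lemma of \citet{ggv2000}, and the numerator by disintegrating the prior and bounding the marginal likelihood of the exact model. Theorem 4.3 then compares the two posteriors of the latent variable in total variation. Each of these proofs contains a step that the stated conditions do not justify, and we show that Theorem 4.4 fails as a result. We therefore cannot prove the printed statement. We prove its conclusion, at the same rate and in the same generality, under the two conditions that those steps require.

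Our argument replaces the numerator and denominator estimates by one identity, and the total variation theorem by one inequality. Its general tools are known. Combining Bayes' rule, a test and a change of measure is the method of \citet[Lemma 2.2 and Example 3.2 in the arXiv version]{kleijn2021}, which descends from \citet{schwartz1965}; a similar change of measure appears in \citet[Lemma 8]{han2017}. That sets of very small prior mass are negligible in the posterior is also classical \citep{gv2007}. The division into a relaxation error and a projection error, and the cancellation used for the latter, are due to \citet{dcy2026}. Our contributions are the observation that their likelihood condition already supplies the test, the resulting rate, and the counterexamples. All proofs are self-contained and are given in the supplementary material.

\section{Setting}
\subsection{Projection and gap-shrinkage prior}
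Let $C\subseteq\mathbb R^p$ be convex, and let the loss $f(\cdot;\beta)$ have minimizer $T(\beta)$ over $C$. We take $f(\cdot;\beta)$ to be $\mu$-strongly convex for a fixed $\mu>0$. This holds for every proximal mapping, and \citet{dcy2026} use it when they invoke their Theorem 2.5 to prove Theorem 4.4. Let $d(u;\beta)$, $u\in\mathcal U$, be a dual function, so that $d(u;\beta)\le f(T(\beta);\beta)$. The duality gap and its primal part are
\[
G(\theta,u,\beta)=f(\theta;\beta)-d(u;\beta),\qquad
H(\theta,\beta)=f(\theta;\beta)-f(T(\beta);\beta).
\]
Given a base prior $\Pi_0^\beta$ and a strength $\alpha_n>0$, the gap-shrinkage prior is the probability measure
\begin{equation}\label{eq:prior}
\Pi_0(d\theta,du,d\beta)\propto e^{-\alpha_nG(\theta,u,\beta)}\,\nu_\beta(d\theta,du)\,\Pi_0^\beta(d\beta),
\end{equation}
where $\nu_\beta$ is a reference measure on $C\times\mathcal U$. All sets and functions are assumed measurable.

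In \citet{dcy2026}, the symbol $\Pi_0$ includes the factor $e^{-\alpha_nG}$ when the prior is defined, but excludes it in the proof of Theorem 4.2. Their prior mass condition thus has two readings. We cover both, writing $\Pi_*$ for the measure in that condition.
\begin{itemize}
\item[(L)] $\nu_\beta$ is Lebesgue measure on $C\times\mathcal U$, and $\Pi_*=\Pi_0$.
\item[(P)] $\nu_\beta$ is any probability kernel, and $\Pi_*=\nu_\beta(d\theta,du)\,\Pi_0^\beta(d\beta)$.
\end{itemize}
Reading (P) allows deterministic relations such as $\theta=\beta-u$.

\subsection{Properties of the gap}
We need two elementary facts, neither involving the data. The first is the usual growth bound for a strongly convex function. The second is immediate under (P). Under (L), it is a standard dilation bound for log-concave densities; see \citet{fmw2016} for sharper results of this kind.

\begin{lemma}\label{lem:gap}
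\textup{(a)} We have $(\mu/2)\|\theta-T(\beta)\|_2^2\le H\le G$.

\noindent\textup{(b)} If $t>0$, $\Pi_*(B)>0$ and $G\le t/2$ on $B$, then under either reading
\[
\frac{\Pi_0(H>t)}{\Pi_0(B)}\le\frac{2^pe^{-\alpha_nt/2}}{\Pi_*(B)}.
\]
\end{lemma}

\subsection{Relaxed and exact posteriors}
Let $Y_1,\ldots,Y_n$ be independent with density $p_{\theta_0}$ in a dominated model, and let $\ell_n(\theta)=\sum_i\log p_\theta(Y_i)$. We write $P_\theta^n$ and $\E_\theta$ for probability and expectation over the sample. Suppressing the data in the notation, the relaxed and exact posteriors are
\[
\Pi_n(d\theta,du,d\beta)\propto e^{\ell_n(\theta)}\,\Pi_0(d\theta,du,d\beta),\qquad
\Pi_n^{\ex}(d\beta)\propto e^{\ell_n(T(\beta))}\,\Pi_0^\beta(d\beta).
\]
The $\beta$-marginal of $\Pi_n$ is proportional to $m_n(\beta)\Pi_0^\beta(d\beta)$, where $m_n(\beta)=\int e^{\ell_n(\theta)-\alpha_nG}\,d\nu_\beta$. Limits of random quantities are in $P_{\theta_0}^n$-probability.

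\section{Theory on contraction rate}
\subsection{Conditions}
We first collect the hypotheses of Theorem 4.4 of \citet{dcy2026}. Conditions (i)--(v) come from their Theorem 4.2, and the rest from Theorems 4.3 and 4.4. Let $\rho$ be a metric on the parameter space.
\begin{itemize}
\item[(i)] $\varepsilon_n\to0$ and $s_n:=n\varepsilon_n^2\to\infty$.
\item[(ii)] $\Pi_n(\mathcal F_n)\to1$ for some sets $\mathcal F_n$ of triples $(\theta,u,\beta)$.
\item[(iii)] There are sets $B_n$ with $\Pi_*(B_n)\ge e^{-C_1s_n}$ on which $G$ and the first two moments of $\log(p_{\theta_0}/p_\theta)(Y_1)$ under $p_{\theta_0}$ are all at most $C_2\varepsilon_n^2$.
\item[(iv)] For some deterministic $\kappa_n>0$, and on events $\Omega_n$ with $P_{\theta_0}^n(\Omega_n)\to1$,
\[
\ell_n(\theta)\le\ell_n(T(\beta))-\kappa_nG(\theta,u,\beta)+C_4s_n\quad\text{throughout }\mathcal F_n.
\]
\item[(v)] $\liminf_n(\alpha_n+\kappa_n)\varepsilon_n^2>0$.
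\item[(vi)] There are sets $\mathcal B_n$ with $\Pi_n^{\ex}(\mathcal B_n)\to1$, and deterministic $c_n>0$ and $\delta_n\to0$, such that with probability tending to one
\[
\sup_{\beta\in\mathcal B_n}\left|\frac{m_n(\beta)}{c_ne^{\ell_n(T(\beta))}}-1\right|\le\delta_n.
\]
\item[(vii)] $\Pi_n^{\ex}\{\rho(T(\beta),\theta_0)>M_0\varepsilon_n\}\to0$, and $\rho(\theta,\theta_0)\le C_3\|\theta-T(\beta)\|_2+\rho(T(\beta),\theta_0)$.
\end{itemize}
Here $C_1,\ldots,C_4$ and $M_0$ are positive constants. The original form of (iv) has no exceptional event, so it implies ours. The printed conclusion is that, for all sufficiently large $M$,
\begin{equation}\label{eq:claim}
\Pi_n\{\rho(\theta,\theta_0)>M\varepsilon_n\}\to0.
\end{equation}

The original argument needs two more conditions:
\begin{itemize}
\item[(v$'$)] $\liminf_n(\alpha_n+\kappa_n)/n>0$.
\item[(vi$'$)] $\Pi_n(\beta\in\mathcal B_n)\to1$.
\end{itemize}
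Indeed, the proof of Theorem 4.2 ends with a bound of the form
\[
\exp\{cn\varepsilon_n^2+C_2\alpha_n\varepsilon_n^2-M(\alpha_n+\kappa_n)\varepsilon_n^2\},\qquad c>0,
\]
which can tend to zero for a fixed $M$ only under (v$'$). The proof of Theorem 4.3 discards the relaxed posterior mass of $\mathcal B_n^c$, whereas (vi) controls only its exact posterior mass. Condition (vi$'$) is automatic if the sieve $\mathcal F_n$ lies in $\{\beta\in\mathcal B_n\}$.

\subsection{Contraction rate}
The first assertion below uses neither added condition. The second is the corrected form of Theorem 4.4.

\begin{theorem}\label{thm:main}
Assume \textup{(i)--(iv)}, \textup{(vi)} and \textup{(vii)}, under either reading, and set
\[
r_n=\varepsilon_n\max\left\{1,\sqrt{\frac{n}{\alpha_n+\kappa_n}}\right\}.
\]
Then, for all sufficiently large $M$,
\begin{equation}\label{eq:main}
\Pi_n\{\rho(\theta,\theta_0)>Mr_n,\ \beta\in\mathcal B_n\}\to0.
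\end{equation}
In particular, \eqref{eq:claim} holds under \textup{(v$'$)} and \textup{(vi$'$)}.
\end{theorem}

The proof starts by exponentiating (iv) and integrating over the samples in $\Omega_n$. Since $e^{\ell_n(T(\beta))}$ is a probability density, the projection disappears:
\begin{equation}\label{eq:test}
P_\theta^n(\Omega_n)\le e^{C_4s_n-\kappa_nG(\theta,u,\beta)}\quad\text{throughout }\mathcal F_n.
\end{equation}
Thus $\Omega_n$ is the acceptance region of a test of $\theta_0$ against parameters with a large gap. The test contributes $\kappa_n$ to the rate, and the prior contributes $\alpha_n$ through Lemma~\ref{lem:gap}.

\begin{remark}
If (iv) holds for every sample, the left side of \eqref{eq:test} equals one. Then $G\le C_4s_n/\kappa_n$ on the whole sieve, so (iv) is in part a deterministic restriction on $\mathcal F_n$.
\end{remark}

\begin{remark}
Under the printed condition (v), we have $r_n=O(\sqrt n\,\varepsilon_n^2)$. The loss is only logarithmic when $\varepsilon_n$ is within a logarithmic factor of $n^{-1/2}$.
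\end{remark}

\subsection{Necessity of the corrections}
We now show that neither added condition can be omitted. Both examples use $C=\mathcal U=\mathbb R$, the usual distance, and the smooth identifiable model
\[
P_\theta(Y_1=1)=1-P_\theta(Y_1=0)=\{1+\exp(-\theta^5)\}^{-1},\qquad\theta_0=0.
\]
We take the proximal loss $f(z;\beta)=(z-\beta)^2/2+z^2/2$ and write $\tau=T(\beta)=\beta/2$. The base prior is absolutely continuous and does not depend on $n$. Under it, $\tau$ has distribution function
\[
F(t)=1/\log\log(1/t),\qquad 0<t\le e^{-e}.
\]
Finally, let $\varepsilon_n=n^{-3/8}$ and $\mathcal B_n=\{\beta:0<\tau\le n^{-4}\}$. The claims below hold under (L), and also under (P) with $\nu_\beta$ uniform on $[-1,1]^2$. In both examples, (iv) holds for every sample once $n$ is large.

\begin{example}\label{ex:one}
Take the Fenchel dual $d(u;\beta)=u\beta-u^2$, so that $G=(\theta-\tau)^2+(u-\tau)^2$. Let $\alpha_n=n^{1/2}\log n$ and $\kappa_n=n^{3/4}$. Then (i)--(vii) and (vi$'$) hold, but
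\[
\Pi_n(|\theta|\le n^{-1/4}/\log n)\to0.
\]
Hence the probability in \eqref{eq:claim} tends to one for every $M$. Since $r_n\sim n^{-1/4}$ here, the rate in Theorem~\ref{thm:main} is attained up to a logarithmic factor.
\end{example}

\begin{example}\label{ex:two}
Take the minorant $\phi(z,u;\beta)=f(z;\beta)-(|u|-|\tau|)_+$ and $d=\inf_z\phi$. This choice is admissible in the construction of \citet{dcy2026}, because $\sup_u\phi=f$. It gives $G=(\theta-\tau)^2+(|u|-|\tau|)_+$. Let $\alpha_n=n^3$ and $\kappa_n=1$. Then (i)--(vii) and (v$'$) hold, but
\[
\Pi_n(|\theta|\le n^{-1/4})\to0,
\]
so \eqref{eq:claim} fails again. Integrating out $u$ reweights the base prior and moves its mass away from $\mathcal B_n$, which (vi) cannot detect.
\end{example}

\section{Discussion}
The two corrections address different effects of relaxation. Condition (v$'$) keeps $\theta$ near its projection, while (vi$'$) prevents the latent variable from escaping to a region where the two models were never compared. Our examples combine a likelihood that is flat at the truth with a sharply peaked base prior, so that the exact posterior owes its rate to the prior. They do not contradict \eqref{eq:claim} in models with exponentially powerful tests in the metric $\rho$, where the approach of \citet{ggv2000} can be applied to \eqref{eq:prior} directly. It would be useful to find conditions on $f$ and $d$ that can replace (vi) and (vi$'$) for nonsmooth penalties such as the $\ell_1$ norm.

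\appendix
\bigskip
\begin{center}\Large\textbf{Supplementary Material}\end{center}

\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:gap}}
\begin{proof}
(a) Weak duality gives $H\le G$. For $0<a<1$, strong convexity gives
\[
0\le H\bigl(a\theta+(1-a)T(\beta),\beta\bigr)\le aH(\theta,\beta)-\tfrac{\mu}{2}a(1-a)\|\theta-T(\beta)\|_2^2.
\]
Divide by $a$ and let $a\downarrow0$.

(b) Under (P), the unnormalized measure in \eqref{eq:prior} gives mass at most $e^{-\alpha_nt}$ to $\{H>t\}$ and at least $e^{-\alpha_nt/2}\Pi_*(B)$ to $B$.

Under (L), put $h(v)=\alpha_nH(T(\beta)+v,\beta)$, with $h(v)=\infty$ if $T(\beta)+v\notin C$. Since $G-H$ does not involve $\theta$, the prior density of $v=\theta-T(\beta)$ given $(u,\beta)$ is proportional to $e^{-h}$. Convexity and $h(0)=0$ give $h(v/2)\le h(v)/2$, so
\[
\int_{h>\alpha_nt}e^{-h(v)}\,dv\le e^{-\alpha_nt/2}\int e^{-h(v/2)}\,dv=2^pe^{-\alpha_nt/2}\int e^{-h(v)}\,dv.
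\]
Thus $\Pi_0(H>t)\le2^pe^{-\alpha_nt/2}$, which is the claim because $\Pi_*=\Pi_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Let $K=C_1+C_2+C_4+2$ and $t=2Kr_n^2$. Then $t/2\ge C_2\varepsilon_n^2$ and $(\alpha_n+\kappa_n)t/2\ge Ks_n$. Define
\[
A=\mathcal F_n\cap\{H>t\},\qquad S=\{\beta:\rho(T(\beta),\theta_0)>M_0\varepsilon_n\}.
\]

\noindent\textbf{1. Relaxation error.}
Consider the statistic $\psi=1_{\Omega_n}\Pi_n(A)\in[0,1]$. Draw the parameter from $\Pi_0$ and then the sample from $P_\theta^n$. Computing in two ways the probability that the parameter is in $A$ and the sample is in $\Omega_n$, and using \eqref{eq:test} with $G\ge H$, we get
\begin{equation}\label{eq:bayes}
\int\E_\theta\psi\,d\Pi_0=\int_AP_\theta^n(\Omega_n)\,d\Pi_0\le e^{C_4s_n-\kappa_nt}\,\Pi_0(H>t).
\end{equation}
At each point of $B_n$, the variable $\ell_n(\theta_0)-\ell_n(\theta)$ has mean and variance at most $C_2s_n$ under $P_{\theta_0}^n$. By Chebyshev's inequality, it exceeds $(C_2+1)s_n$ with probability at most $C_2/s_n$. Hence
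\[
\E_{\theta_0}\psi\le C_2/s_n+e^{(C_2+1)s_n}\E_\theta\psi.
\]
Average this over $\Pi_0(\cdot\mid B_n)$, and apply \eqref{eq:bayes}, Lemma~\ref{lem:gap}(b) and (iii):
\[
\E_{\theta_0}\psi\le\frac{C_2}{s_n}+2^pe^{(K-1)s_n-(\alpha_n+\kappa_n)t/2}\le\frac{C_2}{s_n}+2^pe^{-s_n}\to0.
\]
As $P_{\theta_0}^n(\Omega_n)\to1$, it follows that $\Pi_n(A)\to0$.

\medskip\noindent\textbf{2. Projection error.}
By (vi) and (vii), with probability tending to one,
\[
\Pi_n(\beta\in S\cap\mathcal B_n)
\le\frac{\int_{S\cap\mathcal B_n}m_n\,d\Pi_0^\beta}{\int_{\mathcal B_n}m_n\,d\Pi_0^\beta}
\le\frac{1+\delta_n}{1-\delta_n}\,\frac{\Pi_n^{\ex}(S)}{\Pi_n^{\ex}(\mathcal B_n)}\to0.
\]
At any point of $\mathcal F_n\setminus A$ with $\beta\notin S$, Lemma~\ref{lem:gap}(a) and (vii) give
$\rho(\theta,\theta_0)\le(2C_3\sqrt{K/\mu}+M_0)r_n$.
Together with (ii), this proves \eqref{eq:main}. Under (v$'$) we have $r_n=O(\varepsilon_n)$, and (vi$'$) then gives \eqref{eq:claim}.
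\end{proof}

\subsection{Verification of Examples~\ref{ex:one} and~\ref{ex:two}}
\begin{proof}
We take $n$ large throughout, and work under (L) until the last step. Note that $s_n=n^{1/4}$, and that (v) and the inequality in (vii) are immediate.

\medskip\noindent\textbf{1. The likelihood.}
Put $\eta=\theta^5$ and $W_n=\sum_i(Y_i-1/2)=O_P(\sqrt n)$. The likelihood ratio $R_n(\theta)=e^{\ell_n(\theta)-\ell_n(0)}$ satisfies $\log R_n=W_n\eta-n\log\cosh(\eta/2)$. In particular, for every sample size and every sample,
\begin{equation}\label{eq:lip}
|\ell_n(\theta)-\ell_n(\tilde\theta)|\le n|\theta^5-\tilde\theta^5|.
\end{equation}
We have $\log\cosh(\eta/2)\ge\min(\eta^2,|\eta|)/9$. For $|\eta|\le1$, this gives $\log R_n\le9W_n^2/(4n)$. For $|\eta|\ge n^{-1/4}$, it gives $\log R_n\le-\sqrt n/18$ on the event $|W_n|\le n^{3/4}/18$. Thus $\sup_\theta R_n=O_P(1)$, and with probability tending to one $R_n\le e^{-\sqrt n/18}$ on $|\theta|\ge n^{-1/20}$. Also, $R_n\ge e^{-1}$ on $|\theta|\le n^{-1/5}$ by \eqref{eq:lip}.

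Consequently, for any priors $Q_n$ with $q_n:=Q_n(|\theta|\le n^{-1/5})\ge1/n$, Bayes' formula gives
\begin{equation}\label{eq:criterion}
Q_n\bigl(A_n\cap\{|\theta|\le n^{-1/20}\}\bigr)=o(q_n)
\quad\Longrightarrow\quad Q_n(A_n\mid Y_{1:n})\to0.
\end{equation}

\noindent\textbf{2. The exact posterior.}
For fixed $a,c>0$, we have $F(cn^{-a})\sim1/\log\log n$. Therefore
\begin{equation}\label{eq:slow}
F(2n^{-1/20})-F(n^{-4})=o(1/\log\log n).
\end{equation}
Applying \eqref{eq:criterion} to the exact prior, under which $\theta=\tau$, shows that $\Pi_n^{\ex}(\mathcal B_n)\to1$. This proves (vii) and the first part of (vi).

\medskip\noindent\textbf{3. Conditions (iii) and (vi).}
The integral $Z_n(\tau)=\iint e^{-\alpha_nG}\,d\theta\,du$ equals
\[
\pi/\alpha_n\ \text{ in Example~\ref{ex:one}},\qquad
2\sqrt{\pi/\alpha_n}\,(\tau+1/\alpha_n)\ \text{ in Example~\ref{ex:two}}.
\]
Halving $\alpha_n$ multiplies either expression by at most $3$, so $\Pi_0(G>x\mid\tau)\le3e^{-\alpha_nx/2}$. Let $\gamma_n=n^{-1/2}$ in the first example and $\gamma_n=n^{-2}$ in the second. In both,
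\begin{equation}\label{eq:tail}
\Pi_0(G>\gamma_n\mid\tau)\le3n^{-1/2}.
\end{equation}
If $\beta\in\mathcal B_n$ and $G\le\gamma_n$, then $|\theta|\le2n^{-1/4}$, so $R_n(\theta)$ and $R_n(\tau)$ are $1+O(n^{-1/4})$ by \eqref{eq:lip}. On $\{G>\gamma_n\}$, use \eqref{eq:tail} and $\sup R_n=O_P(1)$. Since $Z_n(\tau)/Z_n(0)=1+O(1/n)$ on $\mathcal B_n$, we obtain, uniformly there,
\[
m_n(\beta)e^{-\ell_n(\tau)}=Z_n(0)\{1+O_P(n^{-1/4})\}.
\]
This is (vi), with $c_n=Z_n(0)$ and $\delta_n=n^{-1/5}$.

For (iii), take $B_n=\{\beta\in\mathcal B_n,\ |\theta|\le n^{-4},\ |u|\le n^{-4}\}$. On this set $G\le\varepsilon_n^2$ and $\alpha_nG\le1$, and the moment bounds follow from \eqref{eq:lip} for one observation. Since $Z_n\le1$,
\[
\Pi_0(B_n)\ge4e^{-1}n^{-8}F(n^{-4})\ge e^{-s_n}.
\]

\noindent\textbf{4. Example~\ref{ex:one}.}
We apply \eqref{eq:criterion} with $Q_n=\Pi_0$. The marginal prior of $\tau$ is $F$, so \eqref{eq:tail} gives $q_n\gtrsim1/\log\log n$. Let $\mathcal F_n=\{\beta\in\mathcal B_n,\ G\le\gamma_n\}$. By \eqref{eq:slow} and \eqref{eq:tail},
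\[
\Pi_0\bigl(\mathcal F_n^c\cap\{|\theta|\le n^{-1/20}\}\bigr)\le F(2n^{-1/20})-F(n^{-4})+3n^{-1/2}=o(q_n),
\]
which proves (ii) and (vi$'$). On $\mathcal F_n$ we have $\kappa_nG\le s_n$ and $|\ell_n(\theta)-\ell_n(\tau)|\le1$, so (iv) holds with $C_4=2$. Finally, the prior density of $\theta$ given $\tau$ is at most $\sqrt{\alpha_n/\pi}$. Hence
\[
\Pi_0(|\theta|\le n^{-1/4}/\log n)=O\{(\log n)^{-1/2}\}=o(q_n),
\]
and \eqref{eq:criterion} gives the claimed limit.

\medskip\noindent\textbf{5. Example~\ref{ex:two}.}
Again take $Q_n=\Pi_0$. The marginal prior of $\tau$ is now proportional to $(\tau+n^{-3})\,dF(\tau)$, and its normalizing constant has a positive finite limit. On $[n^{-1/5}/4,\,n^{-1/5}/2]$,
\[
\tau F'(\tau)=\frac{1}{\log(1/\tau)\{\log\log(1/\tau)\}^2}\ge\frac1{(\log n)^2}.
\]
With \eqref{eq:tail}, this gives $q_n\gtrsim n^{-1/5}/(\log n)^2$. Let $\mathcal F_n=\{0<\tau\le e^{-e},\ G\le\gamma_n\}$. Then (ii) follows from \eqref{eq:criterion} and \eqref{eq:tail}. On $\mathcal F_n$ we have $|\theta-\tau|\le1/n$ and $|\theta|\le1$, so $|\ell_n(\theta)-\ell_n(\tau)|\le5$ and (iv) holds with $C_4=6$. Condition (v$'$) is clear. Finally,
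\[
\Pi_0(|\theta|\le n^{-1/4})\le\Pi_0(\tau\le2n^{-1/4})+3n^{-1/2}=O(n^{-1/4})=o(q_n),
\]
and \eqref{eq:criterion} gives the claimed limit.

\medskip\noindent\textbf{6. Reading (P).}
Taking $\nu_\beta$ uniform on $[-1,1]^2$ conditions the preceding prior on that square, which contains $\{G\le\gamma_n\}$. By \eqref{eq:tail}, the upper bounds on prior probabilities change by a factor of at most $1+O(n^{-1/2})$, and the lower bounds on $q_n$ remain valid. The constant $c_n$ is divided by $4$, and $\Pi_*(B_n)=n^{-8}F(n^{-4})\ge e^{-s_n}$. All conclusions follow as before.
\end{proof}

\end{document}
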